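# Anatomy against Adversaries Who Learn

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Anatomy publishes quasi-identifiers exactly and hides each sensitive value in a group of $l$. Its privacy guarantee and its query estimates both assume that all assignments within a group are equally likely. An adversary who learns correlations from the published tables can refute this assumption. We show that a publisher can restore it, up to an explicit error, with no knowledge of the data distribution.

For any countable family of adversaries and analysts fixed in advance, such as all programs, one scheme works on every distribution. With high probability, every adversary who guesses sufficiently many grouped values is right on at most about a $1/l$ fraction, and every analyst's counting query on the grouped tuples is estimated accurately. The scheme may withhold sensitive values. In expectation it withholds at most one more than a publisher who knows the distribution needs to make the assumption exactly true.

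This scheme is inefficient, necessarily so if one-way functions exist. For independent tuples with sufficiently diverse values, we give a polynomial-time algorithm that defeats any supplied attack that learns a small enough model and applies it group by group. For independent tuples with diffuse values and bounded likelihood ratios, we also find the worst-case threshold $l\cdot I\approx\ln n$, where $n$ is the table size and $I$ bounds the information that a quasi-identifier gives about its sensitive value.

## 1. INTRODUCTION

Suppose that a hospital wants to publish $n$ records, each consisting of quasi-identifier (QI) attributes and a disease. *Anatomy*, due to Xiao and Tao [24], divides the records into groups with $l$ different diseases. It publishes each patient's QI-values and group, and each group's diseases. Readers are expected to treat all matchings of patients to diseases within a group as equally likely. Under this *random-worlds assumption*, a guess about a patient is right with probability at most $1/l$, and a counting query is estimated by its average over the matchings.

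### 1.1 Defects of the Random-Worlds Assumption

Let $l=2$, and let the diseases be flu, measles and pneumonia. Each patient has been vaccinated against one of them, chosen uniformly, and has either of the other two with probability $1/2$. The vaccine is a QI-attribute. Even someone who knows these facts cannot guess a disease with probability above $1/2$.

The algorithm of [24] pairs patients without looking at their QI-values. About half of the patients therefore receive a partner who has the disease they were vaccinated against, which exposes their own disease. The same pairing corrupts the following query, whose true answer is zero:

    SELECT COUNT(*) FROM Microdata WHERE Vaccine = Disease

| Grouping | Fraction guessed correctly | Query estimate |
|---|---|---|
| Ignoring the QI-values | about $3/4$ | about $n/4$ |
| Pairing equal vaccines | about $1/2$ | $0$ |

**Table 1: Two 2-diverse groupings**

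The adversary needs no medical knowledge. Patients vaccinated against flu appear in flu groups half of the time, and other patients three quarters of the time. The disease rates follow from these frequencies. This is an instance of Kifer's *deFinetti attack* [15].

### 1.2 Rationale of Our Approach

The second row of Table 1 repairs privacy and accuracy together, because it makes the random-worlds assumption true. With many QI-attributes, however, no two patients look alike, and the publisher does not know which correlations matter. It could fit a model, but an adversary might fit a better one. Moreover, a grouping that depends on the sensitive values may leak them to an adversary who knows the algorithm.

We instead consider a game in which nature chooses the data distribution and the publisher chooses a grouping method. If nature's mixed strategy were known, the publisher could sample a grouping from its posterior, and the assumption would hold exactly. A minimax argument lets the publisher move first. It need not identify the distribution, and may be unable to do so.

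### 1.3 Contributions

We allow the publisher to withhold some sensitive values, and our guarantees concern the remaining, *grouped* tuples. Let $\rho(P)$ be the least expected number withheld by a publisher who knows the distribution $P$ and makes the assumption exactly true.

First, for any countable family of adversaries and analysts fixed in advance, we construct one scheme that withholds at most $\rho(P)+1$ values in expectation on every $P$ (Theorem 2). With high probability, every adversary with a $K$-bit description who guesses $k$ grouped values gets at most
$$k/l+2\sqrt{tk/l}+t,\qquad t=O(K+\log n),$$
of them right. The adversary is told the grouping method and has unlimited running time. A corresponding bound holds for counting queries, including queries chosen after publication. The scheme is not efficient.

Second, we bound $\rho(P)$ for independent tuples. If the sensitive domain is fixed and no value has probability above $1/l$ given the QI-values, then $\rho(P)=O(\sqrt n)$ in any QI dimension (Theorem 3). For growing domains, under conditions on the size of the domain and of the probabilities, the worst-case threshold for grouping almost all tuples is $l\cdot I\approx\ln n$ (Theorem 4).

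Third, we study efficient publishers. If one-way functions exist, none achieves the first result against all efficient adversaries (Theorem 5). An efficient publisher can nevertheless defeat a given attack that learns a $b$-bit model and applies it to each group (Theorem 6). In the fixed-domain setting above, $b$ may be a small constant times $n$.

Section 2 reviews earlier work, and Section 3 gives the definitions. Sections 4, 5 and 6 prove the three groups of results. Section 7 concludes.

## 2. RELATED WORK

Anatomy [24] builds on $l$-diversity [17]. Kifer [15] showed that learning from anatomized tables invalidates the $1/l$ bound. Cormode [4] found experimentally that the attack weakens as groups grow, and that similar classifiers can be learned from differentially private statistics. Clifton and Tassa [3] review the resulting debate.

The closest defenses specify what the adversary believes. Wong et al. [22] take the distribution of sensitive values for each QI signature as input, and merge groups until the resulting posteriors are small. Li, Li and Zhang [16] estimate the adversary's prior by kernel methods. Transparent anonymization [25] handles knowledge of the algorithm, but not correlations learned from the release. We know of no earlier guarantee that covers both kinds of knowledge on an unknown distribution. Our guarantee differs from differential privacy [6]: it limits the success of inferences from one truthful release, and makes no claim about composition.

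Several of our tools come from other areas. Hiding a value among equally plausible decoys is the goal of honeywords [14]. Van Ommen et al. [21] study games over truthful set-valued messages with a known distribution. The minimax argument in Section 4 follows Sandroni's proof that an ignorant forecaster can pass any finite-horizon test that the truth passes [18]; we implement it with multiplicative weights [9]. Fortnow and Vohra [8] give computational obstacles in that setting. Lemma 2 is a soft-covering argument in the manner of Wyner [23].

Section 6 adapts the boosting behind regularity, multicalibration and outcome indistinguishability [20, 12, 7], and controls overfitting by description length [5]. Gopalan, Prabhakaran and Tankala [10] use calibration to construct channels that mask individual labels. Anatomy additionally requires every decoy to be the true value of another group member, and its adversaries see whole groups.

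## 3. FORMALIZATION

### 3.1 Concepts

Tuple $i\in[n]$ has QI-values $x_i$ and a sensitive value $s_i\in[m]$, where $2\le l\le m$. The QI-values $X=(x_1,\dots,x_n)$ are fixed and public.

A *population* is any distribution $P$ of $s=(s_1,\dots,s_n)$. It is *independent* if the $s_i$ are independent, in which case $p_i$ denotes the law of $s_i$. Sampling tuples i.i.d. and conditioning on $X$ gives such a population. An independent population is *eligible* if $p_i(v)\le1/l$ for all $i$ and $v$. Otherwise, someone who knows $P$ exceeds confidence $1/l$ before anything is published.

**DEFINITION 1 (Release).** A *release* $A$ consists of disjoint groups $G\subseteq[n]$ of size $l$, each with a set $S_G$ of $l$ sensitive values. The other tuples are *withheld*, and $w(A)$ is their number. A *world* of $A$ assigns values to the grouped tuples, mapping each $G$ bijectively to $S_G$. We write $U_A$ for the uniform distribution on worlds, and $s_A$ for the restriction of $s$ to the grouped tuples. The release is *truthful* if $s_A$ is a world.

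**DEFINITION 2 (Method and scheme).** A *method* $M$ assigns to each $s$ a distribution over truthful releases. A *scheme* is a finite list of methods. The publisher picks one uniformly and independently of $s$, announces it, and runs it with private coins.

**DEFINITION 3 (Soundness).** A method is *sound* for $P$ if, for $s\sim P$, the conditional law of $s_A$ given $A$ is $U_A$. The minimum of $\mathbb E\,w(A)$ over sound methods is $\rho(P)$.

The minimum exists: soundness is a linear condition on the probabilities of a method, and withholding everything is sound.

### 3.2 Privacy and Correlation in a Random World

A *counting query* is a function $f:[n]\times[m]\to\{0,1\}$. For a world $\omega$, let $f(\omega)=\sum_i f(i,\omega_i)$, summed over the grouped tuples. The actual answer is $\mathit{act}=f(s_A)$, and the estimate of [24] is $\mathit{est}=\mathbb E_{\omega\sim U_A}f(\omega)$.

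Guessing is a special case. Put $f(i,v)=1$ when the adversary guesses $v$ for tuple $i$. For guesses about $k$ tuples, $\mathit{act}$ is the number of right guesses and $\mathit{est}\le k/l$.

**LEMMA 1.** *For every release, counting query and $t>0$,*
$$U_A\{\omega:\ |f(\omega)-\mathit{est}|>2\sqrt{t\cdot \mathit{est}}+t\}\le2e^{-t}.$$

**PROOF.** Carlen, Lieb and Loss [2] prove that the permanent of an $l\times l$ matrix is at most $l!/l^{l/2}$ times the product of the Euclidean norms of its rows. Applied to each group, this gives
$$\mathbb E\prod_i g_i(\omega_i)\le\prod_i\big(\mathbb E\,g_i(\omega_i)^2\big)^{1/2}$$
for nonnegative functions $g_i$. Taking $g_i(v)=e^{\lambda f(i,v)}$, we obtain for all real $\lambda$
$$\mathbb E\,e^{\lambda f(\omega)}\le\exp\big(\tfrac{\mathit{est}}2(e^{2\lambda}-1)\big).$$
The right side is the moment generating function of $2Z$, where $Z$ is Poisson with mean $\mu=\mathit{est}/2$. The Chernoff bound on each tail of $Z$ is at most $e^{-t}$ at deviation $\sqrt{2\mu t}+t/3$ [1]. Doubling this deviation proves the claim. ∎

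## 4. ANATOMY FOR AN UNKNOWN POPULATION

### 4.1 One Observer

An *observer of level* $\tau\in[0,1]$ is a function $c(M,A,\omega)\in[0,1]$ whose mean over $\omega\sim U_A$ is at most $\tau$ for every $M$ and $A$. It describes someone who sees the method and the release, and then asserts something that holds in few worlds. The value $c(M,A,\omega)$ is the probability that the assertion holds in $\omega$.

**THEOREM 1.** *Fix $X$, an observer $c$ of level $\tau$, and $\Lambda,\eta>0$. There is a scheme such that, for every population $P$,*
$$\mathbb E\,w(A)+\Lambda\,\mathbb E\,c(M,A,s_A)\ \le\ \rho(P)+\Lambda\tau+\eta. \tag{1}$$

**PROOF.** A *component* $j$ consists of a release $A_j$ and a function $e_j$ that maps each world of $A_j$ to values for the withheld tuples. The set $\mathcal J$ of components is finite. Let $P_j$ be the population obtained by drawing $\omega\sim U_{A_j}$ and completing it with $e_j(\omega)$.

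Every population has a decomposition
$$P=\sum_j\mu_jP_j,\qquad \sum_j\mu_j\,w(A_j)=\rho(P), \tag{2}$$
with $\mu$ a distribution on $\mathcal J$. To see this, draw $A$ from an optimal sound method. Independently for each world $\omega$, draw $e(\omega)$ from the conditional law of the withheld values given $A$ and $s_A=\omega$. By soundness, the law $\mu$ of $(A,e)$ satisfies (2).

For a strictly positive distribution $\nu$ on $\mathcal J$, define a method $M_\nu$. On input $s$, it draws $j$ with probability proportional to $\nu_jP_j(s)$ and releases $A_j$. This release is truthful. The normalizing sum is positive, because the empty release with completion $s$ is a component. Put
$$g_j(\nu)=\mathbb E_{s\sim P_j,\ A\sim M_\nu(s)}\big[w(A)+\Lambda c(M_\nu,A,s_A)\big]-w(A_j)-\Lambda\tau .$$
Then $|g_j(\nu)|\le\Gamma:=n+\Lambda$.

Suppose that $j\sim\nu$ and $s\sim P_j$. The method $M_\nu$ resamples $j$ from its conditional law given $s$, so $(s,A)$ has the same law as $(s,A_j)$. Given $j$, the world $s_{A_j}$ is uniform. Since $c$ has level $\tau$,
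$$\sum_j\nu_j\,g_j(\nu)\le0. \tag{3}$$

Choose $0<\lambda\le\min\{1/(2\Gamma),\eta/(2\Gamma^2)\}$ and an integer $T\ge2\ln|\mathcal J|/(\lambda\eta)$. Start with weight $1/|\mathcal J|$ on each component. In round $a=1,\dots,T$, let $\nu^a$ be the normalized weights, and multiply the weight of $j$ by $1+\lambda g_j(\nu^a)$.

The weights stay positive, and by (3) their sum never increases. Hence $\prod_a(1+\lambda g_j(\nu^a))\le|\mathcal J|$ for every $j$. Since $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$,
$$\frac1T\sum_{a=1}^T g_j(\nu^a)\le\lambda\Gamma^2+\frac{\ln|\mathcal J|}{\lambda T}\le\eta. \tag{4}$$
The scheme is $M_{\nu^1},\dots,M_{\nu^T}$, which does not depend on $P$. Averaging (4) with the weights $\mu_j$ of (2) gives (1). ∎

### 4.2 All Adversaries and Analysts at Once

A *procedure* is a possibly randomized function of $(X,M,A)$. It outputs a set of worlds, a counting query, guesses about grouped tuples, or nothing. We consider a family of procedures named by a prefix-free set of binary strings. An example is the family of all programs, with access to the probabilities of $M$ to any precision.

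**THEOREM 2.** *Fix $X$, such a family, and $\delta\in(0,1)$. There is a scheme with the following properties for every population $P$. First, $\mathbb E\,w(A)\le\rho(P)+1$. Second, with probability at least $1-\delta$, all procedures in the family simultaneously satisfy (a)–(c), where $K$ is the length of the procedure's name and*
$$t=K\ln2+\ln\frac{4(n+1)}{\delta}.$$

*(a) If it outputs a set of worlds containing $s_A$, that set has $U_A$-measure greater than $2e^{-t}$.*

*(b) If it outputs a counting query, then $|\mathit{act}-\mathit{est}|\le2\sqrt{t\cdot\mathit{est}}+t$.*

*(c) If it guesses the values of $k$ grouped tuples, at most $k/l+2\sqrt{tk/l}+t$ guesses are right.*

**PROOF.** Let $\tau=\delta/(2(n+1))$, so that $2e^{-t}=\tau2^{-K}$. We associate a set of *bad* worlds with each procedure's output. If the output is a set of measure at most $2e^{-t}$, use that set. For a query or guesses, use the set in Lemma 1. In all other cases use the empty set.

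By Kraft's inequality, the union of the bad sets has measure at most $\tau$. Let $c(M,A,\omega)$ be the probability, over the procedures' coins, that $\omega$ lies in this union. This is an observer of level $\tau$. Theorem 1 with $\Lambda=(n+1)/\delta$ and $\eta=1/2$ gives
$$\mathbb E\,w(A)+\Lambda\Pr[s_A\text{ is bad}]\le\rho(P)+1\le n+1.$$
Both terms on the left are nonnegative, which yields the bound on $\mathbb E\,w(A)$ and $\Pr[s_A\text{ is bad}]\le\delta$. When $s_A$ is not bad, (a)–(c) hold. ∎

**Privacy.** Since $M$ is chosen independently of $s$, a Bayesian adversary's posterior depends only on her prior, $M$ and $A$. A deFinetti adversary with a prior fixed in advance is therefore a procedure, even if she accounts exactly for the publishing algorithm. For the family of all programs, background knowledge can be written into the program. It may depend on the actual table, because the conclusion holds for all names at once.

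**Data mining.** Xiao and Tao [24] ask how anatomized tables can be used for mining. Part (a) gives an answer for any real-valued mining routine. Consider its output on a random world, and take the quantiles $e^{-t}$ and $1-e^{-t}$. The worlds outside this range have measure at most $2e^{-t}$. If the family contains the procedure that outputs those worlds, the range contains the routine's output on the true grouped tuples.

**Scope.** Part (c) is informative when $k$ is large compared with $lt$. For a single victim, one can apply Theorem 1 to one designated adversary who names a grouped tuple and a value. She has level $1/l$, so she succeeds with probability at most $1/l+(\rho(P)+\eta)/\Lambda$. The cost is $\mathbb E\,w(A)\le\rho(P)+\Lambda/l+\eta$. Neither theorem limits inferences about withheld tuples.

## 5. THE NUMBER OF WITHHELD VALUES

### 5.1 A Dimension-Free Bound

A *dictionary* $\mathcal L$ is a family of $N$ subsets of $[m]$ of size $l$, called *lists*. Let $u_S$ be the uniform distribution on $S$. Define
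$$\kappa_{\mathcal L}(p)=\min\Big\{1-\sum_{S\in\mathcal L}y_S:\ y\ge0,\ \sum_{S\in\mathcal L}y_Su_S\le p\Big\}. \tag{5}$$
For an independent population, put $\kappa_{\mathcal L}(P)=\sum_i\kappa_{\mathcal L}(p_i)$. We omit the subscript when $\mathcal L$ contains all $\binom ml$ lists. The vertices of $\{p:0\le p\le1/l,\ \sum_vp(v)=1\}$ are the $u_S$, so $\kappa(P)=0$ exactly when $P$ is eligible.

Suppose that some tuples have been given lists containing their values. The subroutine *Group* treats each list $S$ separately. It sorts the tuples holding $S$ into $l$ buckets by value, and lets $k_S$ be the smallest bucket size. It then chooses $k_S$ tuples uniformly from each bucket and matches them uniformly into $k_S$ groups, each with one tuple per bucket. All other tuples are withheld.

**THEOREM 3.** *For every independent population and every dictionary,*
$$\kappa(P)\le\rho(P)\le\kappa_{\mathcal L}(P)+l\sqrt{nN}.$$

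**PROOF.** Under a sound method, let $y_S$ be the probability that tuple $i$ joins a group with value set $S$. Soundness gives $\sum_Sy_Su_S\le p_i$. Tuple $i$ is thus withheld with probability at least $\kappa(p_i)$, which proves the lower bound.

For the upper bound, let $y_i$ attain (5) for $p_i$. When $s_i=v$, give tuple $i$ the list $S$ with probability $y_{iS}u_S(v)/p_i(v)$, and no list with the remaining probability. Then run *Group*. In expectation, $\kappa_{\mathcal L}(P)$ tuples receive no list.

Given the lists, the values are independent, and each listed value is uniform on its list. Permuting values within the groups of a possible output $A$ preserves their joint probability and all bucket sizes. It therefore also preserves the probability that *Group* outputs $A$. Hence the method is sound.

The bucket sizes $n_v$ for a list $S$ have the common mean $\mu_S=\sum_iy_{iS}/l$ and variance at most $\mu_S$. The expected number of withheld tuples holding $S$ is
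$$l\,\mathbb E\big[\mu_S-\min_vn_v\big]\le l\Big(\sum_{v\in S}\operatorname{Var}n_v\Big)^{1/2}\le l\sqrt{l\mu_S}.$$
Since $\sum_Sl\mu_S\le n$, Cauchy–Schwarz completes the proof. ∎

For fixed $m$ and $l$, the scheme of Theorem 2 thus withholds $O(\sqrt n)$ values in expectation on every eligible population. No smoothness in the QI-values is needed, and their dimension plays no role.

### 5.2 A Threshold for Correlation

The full dictionary is very large when $l$ grows. A smaller one suffices when the $p_i$ are close to a common distribution $r$. To form a *random dictionary*, draw $N$ sequences of $l$ independent values from $r$, and keep the sets given by sequences without repetition.

**LEMMA 2.** *Let $p$ have support within that of $r$. Call $(v_1,\dots,v_l)$ good if it has no repetition and $\prod_jp(v_j)/r(v_j)\le e^J$. Let $\xi$ be the probability that $l$ independent draws from $p$ are not good. Then*
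$$\mathbb E\,\kappa_{\mathcal L}(p)\le\xi+\sqrt{lme^J/N}.$$

**PROOF.** Give the $a$-th sequence weight $y_a=N^{-1}\prod_jp(v_j)/r(v_j)$ if it is good, and weight zero otherwise. Let $S_a$ be its set of values, and put $\tilde p=\sum_ay_au_{S_a}$. Changing measure from $r$ to $p$ gives $\mathbb E\sum_ay_a=1-\xi$ and $\mathbb E\,\tilde p(v)\le p(v)$. The summands of $\tilde p(v)$ are independent and lie in $[0,e^J/(lN)]$, so $\operatorname{Var}\tilde p(v)\le e^Jp(v)/(lN)$.

Multiply each positive $y_a$ by $\min_{v\in S_a}\min\{1,p(v)/\tilde p(v)\}$. The new weights are feasible in (5). The weight lost is at most
$$\sum_ay_a\sum_{v\in S_a}\Big(1-\frac{p(v)}{\tilde p(v)}\Big)_+=l\sum_v\big(\tilde p(v)-p(v)\big)_+ .$$
Its expectation is at most $l\sum_v\sqrt{\operatorname{Var}\tilde p(v)}\le\sqrt{lme^J/N}$. ∎

When $r$ is the average of the $p_i$, the average of the divergences $\mathrm{KL}(p_i\|r)$ is the mutual information between a random tuple and its sensitive value. The next theorem assumes a bound on each of these divergences.

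**THEOREM 4.** *Fix $I>0$, $C>1$ and $\gamma\in(0,1)$, and let $n\to\infty$ with $m=n^{o(1)}$.*

*(a) Let $P$ be independent. Suppose that $p_i\le Cr$ and $\mathrm{KL}(p_i\|r)\le I$ for all $i$, and put $\pi=\max_{i,v}p_i(v)$. If $lI\le(1-\gamma)\ln n$, a random dictionary with $\lfloor n^{1-\gamma/2}\rfloor$ draws satisfies*
$$\mathbb E\,\kappa_{\mathcal L}(P)\le l^2\pi n+n^{1-\Omega(1)}.$$
*In particular, $\rho(P)=o(n)$ if $l^2\pi\to0$.*

*(b) Suppose that $e^{-I}m$ is an integer. Let the QI-values be independent uniform subsets $B_i\subseteq[m]$ of that size, and let each $s_i$ be drawn independently and uniformly from $B_i$. Suppose that $(l-1)I\ge(1+\gamma)\ln n$. There is $\sigma=\sigma(I,\gamma)<1$ such that, with probability at least $1-1/l!$, every truthful release with $k>0$ grouped tuples has both of these defects:*

- *The query "$s_i\in B_i$" has $\mathit{act}=k$ but $\mathit{est}<k(1+\sigma(l-1))/l$.*
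- *Guessing uniformly from $B_i\cap S_G$ gives at least $k/(1+\sigma(l-1))$ right guesses in expectation.*

*Moreover, the mean of $\rho(P)$ over the QI-values is at least $n(1-1/l!)$.*

The populations in (b) meet the distributional conditions of (a), with $r$ uniform, $C=e^I$ and $\pi=e^I/m$. For $m\gg l^2$, the withheld fraction therefore jumps from $o(1)$ to $1-o(1)$ at $lI=(1+o(1))\ln n$.

**PROOF.** (a) Apply Lemma 2 with $J=(1-3\gamma/4)\ln n$. A repetition has probability at most $l^2\pi$.

For $v\sim p_i$, the variable $Y=\ln(p_i(v)/r(v))$ satisfies $Y\le\ln C$ and $\mathbb EY\le I$. Its second moment is at most the constant $\sup_{0<z\le C}z\ln^2z$. We have $l\le(\ln n)/I$ and $J-lI\ge(\gamma/4)\ln n$. By Bernstein's inequality for variables bounded above [1], a sum of $l$ independent copies of $Y$ exceeds $J$ with probability $n^{-\Omega(1)}$.

The last term of Lemma 2 is $O(\sqrt{lm\,n^{-\gamma/4}})=n^{-\Omega(1)}$. Summing over $i$ proves the first claim, and Theorem 3 gives the second.

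(b) Put $\beta=e^{-I}$. The binary divergence $d(\sigma\|\beta)$ rises from $0$ to $I$ on $[\beta,1]$. Choose $\sigma$ in this interval with $d(\sigma\|\beta)=I/(1+\gamma)$.

Condition on $s$, and fix a set $G$ of $l$ tuples with distinct values. Let $Z_G$ count the ordered pairs $i\ne j$ in $G$ with $s_j\in B_i$. It is a sum of $l$ independent hypergeometric variables, each with $l-1$ draws and success fraction $(\beta m-1)/(m-1)\le\beta$. Their moment generating functions are bounded by the binomial ones [13], so
$$\Pr[Z_G\ge\sigma l(l-1)]\le e^{-l(l-1)d(\sigma\|\beta)}\le n^{-l}.$$
There are at most $n^l/l!$ sets $G$. Hence, with probability at least $1-1/l!$, the average of $|B_i\cap S_G|$ over $i\in G$ is below $1+\sigma(l-1)$ in every possible group. This bounds the estimate, and Jensen's inequality bounds the number of right guesses.

Finally, every world of a sound release must be possible. This forces $S_G\subseteq B_i$ for all $i\in G$, so on the event above a sound method forms no group. ∎

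## 6. A POLYNOMIAL-TIME ANATOMIZING ALGORITHM

### 6.1 Limits on the Publisher

We first show that two restrictions in Theorem 2 cannot be removed. The adversaries must be fixed before the scheme, and the scheme cannot be efficient.

**THEOREM 5.** *Fix $l$, $\varepsilon>0$ and $m\ge1+l^2/\varepsilon$, and let the QI-values be row numbers.*

*(a) For every scheme, there are an eligible population and an adversary who recovers all but $\varepsilon n$ of the grouped values in expectation.*

*(b) Suppose that one-way functions exist and the publisher runs in probabilistic polynomial time. For every $\gamma>0$ and all large $n$, the adversary in (a) can be a polynomial-time program of length $O(n^\gamma)$.*

**PROOF.** Choose independent uniform lists $B_1,\dots,B_n$, unknown to the publisher, and let $p_i=u_{B_i}$. Given $s$ and the release, $B_i\setminus\{s_i\}$ is a uniform $(l-1)$-subset of the other values. For a grouped tuple, it meets $S_G$ with probability at most $(l-1)^2/(m-1)<\varepsilon$. Otherwise $B_i\cap S_G=\{s_i\}$, and an adversary who knows $B_i$ recovers $s_i$. Fixing the lists by averaging proves (a).

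For (b), generate each list from $O(\log n)$ bits, to within distance $n^{-2}$ of uniform. Take these bits from a pseudorandom generator with seed length $\lceil n^\gamma\rceil$, which exists if one-way functions do [11]. Consider the experiment that samples $s$, runs the publisher, and tests whether a random tuple is grouped with $|B_i\cap S_G|>1$. It takes polynomial time, so using the generator changes its acceptance probability by $o(1)$. Fix a seed by averaging, and give it to the adversary. ∎

These populations have $\rho(P)=O(\sqrt n)$. With $\gamma<1$ and $\varepsilon=\delta=1/5$, part (b) therefore rules out the conclusions of Theorem 2 for an efficient publisher facing all efficient programs.

### 6.2 The Algorithm

We now give the publisher an attack as a subroutine. The algorithm tries the attack on a tentative release, and uses any success to improve the next one.

Fix a dictionary $\mathcal L$ whose $N$ lists cover $[m]$. The algorithm's *state* $q$ consists of a positive distribution $q_i$ on $\mathcal L$ for each tuple. Put $\hat p_i=\sum_Sq_i(S)u_S$. A tuple with value $v$ draws list $S$ with probability
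$$W_i(S\mid v)=q_i(S)u_S(v)/\hat p_i(v).$$

**DEFINITION 4 (Attack).** A *$b$-bit attack* has a learner and a score. The learner is any algorithm that sees $X$, $q$, $A$, and even $s$, and returns $\theta\in\{0,1\}^b$. The score is a fixed function of $X$, $q$, $\theta$ and an assignment of $l$ distinct values to $l$ tuples. It lies in $[-l,l]$ and averages to zero over the permutations of those values. The *gain* of $\theta$ is the sum, over the groups of $A$, of the scores of their true assignments.

For a guessing attack, $\theta$ describes a classifier that may inspect a whole group, such as the naive Bayes model of [15]. The score is the number of right guesses minus its random-worlds mean. For a query workload, $\theta$ names the worst query and a sign, and the gain is $|\mathit{act}-\mathit{est}|$. Several attacks can be combined by returning the result with the largest gain, together with the index of its attack.

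A *test* is a collection of numbers $F_i(S,v)\in[-1,1]$, for $v\in S\in\mathcal L$, with $\sum_{v\in S}F_i(S,v)=0$. When the tuples hold lists $S_1,\dots,S_n$, its *value* is $V(F)=\sum_iF_i(S_i,s_i)$. We use two kinds of tests.

**Balance tests.** Choose one $v_S\in S$ for every list, and put $F_i(S,v)=1/l-\mathbf 1[v=v_S]$. If each $v_S$ has a smallest bucket, then $V(F)=w(A)/l$.

**Hybrid tests.** These turn an attack on groups into a test on single tuples. Fix $\theta$, and write $S=\{v_1<\dots<v_l\}$. Let $\Psi_S(i_1,\dots,i_l)$ be $1/l$ times the score of the assignment $i_j\mapsto v_j$, or zero if an index repeats. For sequences $a,z\in[n]^l$, chosen separately for each $S$, define
$$\phi_j(i)=\Psi_S(a_1,\dots,a_{j-1},i,z_{j+1},\dots,z_l),\qquad F_i(S,v_j)=\frac12\Big(\phi_j(i)-\frac1l\sum_{j'}\phi_{j'}(i)\Big).$$
A list may also be skipped, in which case $F_i(S,\cdot)=0$.

A *random hybrid test* skips the lists that have no group. For each other list $S$, let $D_j$ be the set of grouped tuples with list $S$ and value $v_j$, and let $D=\bigcup_jD_j$. Draw $a_j$ uniformly from $D_j$ and $z_j$ uniformly from $D$, all independently.

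```
Algorithm Rehearse (X, s, L, attack, ε)
 1. α = ε/(6 l²);  R = ⌊8 ln N / α²⌋ + 1;  each q_i = uniform on L
 2. repeat R times
 3.     draw each S_i from W_i(· | s_i);  A = Group(S_1, ..., S_n)
 4.     if w(A) > α l n
 5.         F = the balance test of the smallest buckets
 6.     else
 7.         θ = the output of the learner
 8.         if the gain of θ is at most ε n, return A
 9.         draw n random hybrid tests for θ
10.         F = one of them with V(F) ≥ α n;  if there is none, fail
11.     h_i(v) = Σ_S W_i(S | v) F_i(S, v) for all i, v
12.     multiply each q_i(S) by exp(α <h_i, u_S> / 2), and normalize
13. fail
```

**Figure 1: The anatomizing algorithm**

### 6.3 Analysis

**THEOREM 6.** *There is an absolute constant $C_0$ with the following property. Let $\varepsilon,\delta\in(0,1)$, and let $P$ be independent with $\kappa_{\mathcal L}(P)\le\varepsilon n/(24l^2)$. Suppose that $n\ge2$ and*
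$$n\ge C_0\,l^8\varepsilon^{-4}\ln(2N)\,\big(b+lN\ln n+\ln(1/\delta)\big). \tag{6}$$
*For every $b$-bit attack, with probability at least $1-\delta$, Rehearse returns a truthful release that withholds at most $\varepsilon n/(6l)$ values and on which the learner's output has gain at most $\varepsilon n$. It makes at most $R=O(l^4\varepsilon^{-2}\ln(2N))$ calls to the learner, and polynomially many score evaluations and arithmetic operations.*

Any returned release has the stated properties by Lines 4 and 8, and the operation count is immediate. It remains to bound the probability of failure. We begin with two properties.

Let $E_\theta$ be the expectation of $1/l$ times the gain of $\theta$ over the final matching step of *Group*. The values, lists and chosen tuples are held fixed.

**PROPERTY 1.** *A random hybrid test has expected value at least $E_\theta/2-w(A)$.*

**PROOF.** The grouped tuples with list $S$ contribute
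$$\frac{k_S}2\sum_{j=1}^l\Big(\operatorname*{avg}_{i\in D_j}\phi_j(i)-\operatorname*{avg}_{i\in D}\phi_j(i)\Big).$$
In expectation over $a$ and $z$, this telescopes to $\frac{k_S}2\big(\mathbb E\Psi_S(a)-\mathbb E\Psi_S(z)\big)$. The entries of $z$ are exchangeable and scores average to zero, so $\mathbb E\Psi_S(z)=0$. A uniformly chosen group of the random matching is distributed as $a$, so $\sum_Sk_S\mathbb E\Psi_S(a)=E_\theta$. Each withheld tuple contributes at least $-1$. ∎

Let $y_i$ attain (5) for $p_i$, and define the potential $\Pi=\sum_{i,S}y_{iS}\ln q_i(S)$. Initially $\Pi\ge-n\ln N$, and always $\Pi\le0$.

**PROPERTY 2.** *If $\sum_i\langle h_i,p_i\rangle\ge3\alpha n/4$, then Line 12 increases $\Pi$ by at least $\alpha^2n/8$.*

**PROOF.** We have $|h_i|\le1$ and
$$\sum_Sq_i(S)\langle h_i,u_S\rangle=\langle h_i,\hat p_i\rangle=\frac1l\sum_Sq_i(S)\sum_{v\in S}F_i(S,v)=0.$$
By Hoeffding's lemma, each normalizing factor in Line 12 is at most $e^{\alpha^2/8}$. The nonnegative vectors $p_i-\sum_Sy_{iS}u_S$ have total mass $\kappa_{\mathcal L}(P)\le\alpha n/4$. The increase is therefore at least
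$$\frac\alpha2\Big(\frac{3\alpha n}4-\frac{\alpha n}4\Big)-\frac{\alpha^2n}8=\frac{\alpha^2n}8.\qquad∎$$

**PROOF OF THEOREM 6.** A test is determined by the state and a *description*: either the values $v_S$, or $\theta$ together with the sequences $a,z$ for each list that is not skipped. There are at most $\Delta=2^{b+1}(n+1)^{2lN}$ descriptions.

A *history* is a sequence of fewer than $R$ descriptions. It determines the state, without further reference to $s$. There are at most $2\Delta^{R-1}$ histories. For the analysis, draw independent coins for Line 3 in advance for every history. An execution visits each history at most once, so its distribution is unchanged.

Fix a history and a description. The terms $F_i(S_i,s_i)$ are independent, lie in $[-1,1]$, and have means $\langle h_i,p_i\rangle$. By Hoeffding's inequality,
$$V(F)\le\sum_i\langle h_i,p_i\rangle+\alpha n/4 \tag{7}$$
except with probability $e^{-\alpha^2n/32}$.

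Next fix a history and $\theta$. Expose the permutations in the matching step one entry at a time, in at most $n$ steps. Swapping two entries affects two groups and changes $\text{gain}/l$ by at most 4. The martingale differences are thus at most 4 in absolute value. By Azuma's inequality,
$$\text{gain}/l\le E_\theta+2\alpha ln \tag{8}$$
except with probability at most $e^{-\alpha^2n/32}$.

A union bound shows that (7) and (8) hold for all histories, descriptions and $\theta$, except with probability $4\Delta^Re^{-\alpha^2n/32}$.

Suppose that a round reaches Line 9 and satisfies (8). Then $\text{gain}/l>6\alpha ln$, so $E_\theta>4\alpha ln$. Also $w(A)\le\alpha ln$. By Property 1, a random hybrid test has expected value at least $\alpha ln\ge2\alpha n$. Its value is at most $n$, so it reaches $\alpha n$ with probability at least $\alpha$. The probability that Line 10 fails in some such round is at most $Re^{-\alpha n}$.

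Outside these exceptional events, every round that does not return finds a test with $V(F)\ge\alpha n$, at Line 5 or Line 10. By (7) and Property 2, it raises $\Pi$ by at least $\alpha^2n/8$. After $R$ such rounds, $\Pi$ would have risen by more than $n\ln N$, which is impossible. The algorithm therefore returns.

The total exceptional probability is at most $5\Delta^Re^{-\alpha^2n/32}$. Condition (6) makes this at most $\delta$. ∎

An adversary who runs the same deterministic learner on $(X,q,A)$ obtains the same $\theta$. For a randomized learner, the publisher can take the best of $k$ independent runs in each round. By exchangeability, the probability that a release is returned and a fresh run gains more than $\varepsilon n$ on it is at most $R/(k+1)$.

**COROLLARY 1.** *For fixed $\varepsilon$, Rehearse succeeds with probability $1-o(1)$ in each of these settings.*

*(a) The parameters $m$ and $l$ are fixed, $P$ is eligible, and $b\le cn$ for a constant $c=c(m,l,\varepsilon)>0$.*

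*(b) The hypotheses of Theorem 4(a) hold, $l^4\pi\to0$, $b\le n^{1-\gamma}$, and the publisher knows $r$.*

**PROOF.** Take $\delta=1/n$. For (a), use the full dictionary, for which $\kappa(P)=0$.

For (b), use the random dictionary of Theorem 4(a), with at most $m$ further lists to cover $[m]$. Since $l=O(\log n)$, Markov's inequality gives $\kappa_{\mathcal L}(P)\le\varepsilon n/(24l^2)$ with probability $1-o(1)$. In both settings, (6) holds for large $n$. ∎

Thus, for diffuse values and a supplied attack, a polynomial-time publisher reaches the threshold of Theorem 4 without knowing any of the $p_i$.

## 7. CONCLUSIONS

The deFinetti attack exploits the way groups are chosen, and a different choice can defeat it. Against any countable family of adversaries and analysts fixed in advance, one scheme restores the random-worlds analysis of the grouped tuples, up to the errors in Theorem 2. It does so on every population, and withholds in expectation at most one more value than the best sound method designed for that population.

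Our results are theoretical. The general scheme is inefficient, and the table sizes required by Theorem 6 are not practical. The main open question is whether an efficient publisher can defeat a supplied attack without the restrictions of Definition 4. It also remains to protect the withheld tuples and to treat repeated publication.
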